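# Information Aggregation Meets Exact Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When we aggregate answers that cannot be verified, we would like the result not to depend on how people distort them. Kong (2021) showed that affine-invariant clustering has this property in the limit of infinitely many agents. We show that a finite crowd suffices for exact invariance. Our aggregator asks each agent one question and decides when to stop. Agents may use different strategies, know the states of all tasks, and adapt to the whole history. As long as their average strategy stays non-degenerate, the aggregator stops almost surely and its output distribution is exactly the same as for honest agents. Without that condition, agents still cannot raise the probability of any outcome.

We characterize all rules that can be implemented in this way. We implement a near-optimal DMI-clustering with a constant expected number of answers per task. For stationary crowds this is optimal up to a constant factor, even among aggregators with no invariance. When each agent answers $s$ shuffled tasks with an arbitrary joint strategy, an honest fraction above $2^{-s}$ is necessary and sufficient. The main tool is an exact sampler for the projection onto an unknown subspace, which needs only adversarial samples whose conditional means lie in that subspace.

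## 1 Introduction

A platform that rates products or grades essays has to combine opinions that nobody can check. The people who supply them may be generous, careless, or interested in the result. Plurality vote is easily distorted by such behavior, and the "surprisingly popular" method [19] corrects only some distortions. Kong [13] therefore asked for an aggregation method whose result is unaffected by people's strategies.

Her answer is geometric. Represent each task by its distribution of answers. Strategies move all these points by one linear map, so an affine-invariant clustering, such as her Determinant MaxImization (DMI) clustering, ignores them. The argument needs infinitely many agents, and it needs their average strategy to converge to an invertible matrix. Both requirements matter.

**Example 1.1.** Each product is clearly "good", "so so" or "bad". Honest reviewers reveal the correct clustering with one answer per product. Now let each reviewer be honest with probability 1% and answer uniformly otherwise. This strategy is invertible, so an infinite crowd gives the same clustering. With a hundred answers per product, the clustering is mostly noise. Every fixed budget is defeated by a weak enough strategy.

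**Example 1.2.** There are two options. Half of the reviewers are honest and half always flip their answers. Then every product receives 50% "good", even from an infinite crowd.

A natural response to the first example is to collect answers until we are confident. This can make errors rare, but their probabilities still depend on the strategies, and a participant with a large stake may profit from a small influence. We also cannot learn the strategies and undo them. Each agent appears once, and she may choose her strategy after watching everybody before her.

We show that the influence can nevertheless be removed completely. Strategies change how long our aggregator runs, and they leave the distribution of its output unchanged.

**Our results.** We use the multi-task model of [13], with $n$ tasks and a constant number $C$ of options, and we allow adaptive strategies.

- **Finite crowd & Exact invariance.** A randomized rule can be implemented exactly by an almost surely finite crowd if and only if it is affine-invariant, is continuous, and has a fixed support (Theorem 3.2). Even if all agents collude, they cannot raise the probability of any outcome. Non-constant rules require both a random output and an unbounded stopping time.
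- **Crowd size & DMI-clustering.** On instances of bounded coherence, a near-optimal DMI-clustering can be implemented with $O(n)$ agents in expectation, even against adaptive strategies. For a stationary crowd of strength $\sigma$, the cost is $O(n/\sigma^2)$, with an extra $\log\log(1/\sigma)$ factor if $\sigma$ is unknown. Every accurate aggregator needs $\Omega(n/\sigma^2)$ agents, even if it knows the strategies (Theorem 4.1).
- **Dishonest majority & Joint strategies.** If each agent answers $s$ shuffled tasks, exact invariance survives arbitrary behavior by all but an $\alpha$ fraction of the agents if and only if $\alpha>2^{-s}$ (Theorem 5.1). With seven tasks each, 1% honest agents suffice.

The technical core is the *projection coin*. Whatever the strategies are, the columns of the expected feedback lie in one unknown subspace, and we generate coins whose biases are exactly given by the projection onto it. We write the error of a pilot estimate as a polynomial in the unknown projection, and we cancel most of that error with fresh answers without introducing bias. The remainder is corrected by occasional recursive calls. The adversary can affect the size of the recursion, but cannot bias a recursion that ends almost surely.

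### 1.1 Related Work

One approach to aggregation without ground truth estimates each worker's reliability, following Dawid and Skene [6]. This needs many answers from each worker. Another elicits beliefs about other people's answers [19, 4] and assumes that they are reported faithfully. The closest work is [13], from which we take the model, the link to affine-invariance and the DMI-score. To our knowledge, no earlier non-trivial aggregator is exactly invariant with finitely many agents.

For payments, the step from infinite to finite samples was taken by the DMI-Mechanism [12]. Recent work studies how many tasks such payments need [1, 14] and how they behave under joint-task strategies [8]. Those results concern an expected payment, which may vary with the strategies. We need the whole output distribution to stay fixed.

Meister and Valiant [15] recover binary labels from an adversarial majority with the help of a few verified labels. For noiseless workers who answer $s$ tasks, their threshold is also $2^{-s}$. Their adversary sees task identities, while ours sees only signals. In return we allow arbitrary task states, use no verified labels, and obtain exact invariance.

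In statistics, Dantzig [5] showed that no non-trivial fixed-sample test of a normal mean has power independent of the variance, and Stein [20] achieved such independence by sequential sampling. Theorem 3.2 has the same flavor, but every observation has its own nuisance parameter [17], chosen adaptively.

Our tools come from exact sampling. Bernoulli factories [11, 16, 9] transform independent, identically distributed coins, and Dughmi et al. [7] used them to obtain exact incentive compatibility. Paes Leme and Niazadeh [18] combine a pilot estimate with a rare correction, also for i.i.d. coins. We have no such coins to start from, and producing them is the main problem. Martingales that no adversary can bias are used by Beigi, Etesami and Gohari [2] to extract nearly fair bits from a known family of dice. Here the subspace is unknown and the output must depend on it. Our truncation argument is standard in perfect simulation [10], and our steering step is in the spirit of Blackwell approachability [3].

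## 2 Projection Coins

This section introduces the sampler behind all our results. Throughout, $C\ge2$ is fixed, and constants may depend on it. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\sigma_C$ for the $C$-th largest singular value.

**Setting.** Let $L\subseteq\mathbb R^d$ be an unknown subspace of dimension $C$. Let $P$ be the orthogonal projection onto $L$, and let $Q=I-P$. A *source* reveals, on request, random matrices $X_1,X_2,\ldots\in\mathbb R^{d\times D}$, where $D\ge C$, such that
$$\|X_i\|\le1,\qquad QM_i=0,\qquad\text{where } M_i=\mathbb E[X_i\mid\text{history}].$$
The history includes our own past random choices. Subject to these conditions, an adversary chooses the law of each $X_i$.

A *coin* is a $\pm1$ random variable. For $\|u\|,\|v\|\le1$, an *ideal coin* for $(u,v)$ is a fresh coin with mean $u^\top Pv/\kappa$. Here $\kappa=4b\beta$, where $b=4\sqrt C$ and $\beta\ge1$ is a constant defined after Lemma 2.3.

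**Definition 2.1 (Probe).** A probe has two stages. The first reads samples, possibly forever, and selects $U\in\mathbb R^{d\times C}$ with orthonormal columns. The second reads further samples and forms
$$\Delta=U-\sum_i X_iW_i,$$
where each $W_i\in\mathbb R^{D\times C}$ is chosen before $X_i$ is read. The number and norms of the $W_i$ have bounds that are fixed at the end of the first stage. A probe must always ensure $\|\Delta\|\le b$.

Since $QM_i=0$, every probe satisfies
$$\mathbb E[Q\Delta\mid\text{history at the end of the first stage}]=QU.\tag{1}$$

> **Algorithm 1: $\mathrm{Coin}(u,v)$**
>
> Run a probe to obtain $U$ and $\Delta$, and set $\delta=\|\Delta\|$. Then take one of three branches.
>
> 1. With probability $1/2$, return a coin with the known mean $2u^\top UU^\top v/\kappa$.
> 2. With probability $\delta/(2b)$, return $\mathrm{Correct}(u,v,U,\Delta/\delta)$ from Lemma 2.4. Answer its requests for ideal coins by recursive calls to $\mathrm{Coin}$.
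> 3. Otherwise, return a fair coin.

A *client* is a randomized algorithm whose only access to the source is to request coins. Its requests are *top-level* calls, of depth zero. The cost of such a call includes all its recursive calls. The patient, steady and fast probes below are defined in Section 2.2.

**Theorem 2.2.** *Algorithm 1 is*

- ***Safe.*** *Fix any source, probes and client. Let $E$ be an event determined by the client's own random choices and its first $r$ answers. The probability that the client receives $r$ answers and $E$ occurs is at most its value with ideal coins. In particular, no output is more likely than with ideal coins. This holds given any starting history, and also when different requests go to different sources.*
- ***Live.*** *Suppose that $\liminf_m\sigma_C(\frac1m\sum_{i\le m}M_i)>0$ almost surely on the event that infinitely many samples are read. With patient probes, every call returns almost surely.*
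- ***Efficient.*** *If all $M_i$ lie in a fixed convex set on which $\sigma_C\ge\gamma>0$, a top-level call with steady probes reads $(2/\gamma)^{O(1)}$ samples in expectation. If the samples are also i.i.d., fast probes with initial block size $m_0$ reduce this to $O(T(\gamma,m_0))$, where*
$$T(\gamma,m_0)=m_0+\gamma^{-2}\log\log\Big(16+\frac1{\gamma^2m_0}\Big).$$

None of the probes needs to know $\gamma$.

### 2.1 Exactness

The first lemma expresses the error of the estimate $UU^\top$ linearly in $QU$, with coefficients that depend on $P$. It uses the fact that $P$ and $UU^\top$ have the same rank.

**Lemma 2.3.** *There is a quantity $R(u,v,U,\Delta)$ with the following properties.*

1. *It is a fixed polynomial, depending only on $C$, in the numbers $x^\top y$ and $x^\top Py$, where $x,y$ range over $u$, $v$ and the columns of $U$ and $\Delta$. Its degree in the numbers $x^\top Py$ is at most $C+1$.*
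2. *For fixed $u,v,U,P$, it is a linear function of $Q\Delta$.*
3. *$R(u,v,U,U)=u^\top Pv-u^\top UU^\top v$.*

*Proof.* For $B\in\mathbb R^{d\times C}$ define
$$h(B)=\big(1-\det(U^\top B)\big)\,u^\top Pv+u^\top B\operatorname{adj}(U^\top B)B^\top v .$$
Then $h(U)=u^\top UU^\top v$. Write $P=VV^\top$ with $V^\top V=I$, and let $G=V^\top U$, which is square. We have $PU=VG$ and $U^\top PU=G^\top G$, so
$$PU\operatorname{adj}(U^\top PU)U^\top P=VG\operatorname{adj}(G)\operatorname{adj}(G^\top)G^\top V^\top=\det(U^\top PU)\,P .$$
Hence $h(PU)=u^\top Pv$. With $h'(B)[\cdot]$ denoting the derivative at $B$, set
$$R(u,v,U,\Delta)=-\int_0^1 h'(U-zQU)[Q\Delta]\,dz .$$
Property 2 is clear, and property 3 is the fundamental theorem of calculus. For property 1, note that $h$ depends on $B$ only through $U^\top B$, $u^\top B$ and $v^\top B$. It has degree $C+1$ in these entries together with $u^\top Pv$. Substituting $Q=I-P$ and integrating over $z$ gives the polynomial. ∎

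Let $\beta\ge1$ bound the sum of the absolute values of the coefficients of this polynomial.

**Lemma 2.4.** *There are a constant $N\ge1$ and a client $\mathrm{Correct}$ with the following property. Given $u,v,U$ and $\Delta$ with $\|\Delta\|=1$, it returns a coin with mean $R(u,v,U,\Delta)/(2\beta)$, using at most $N$ ideal coins in expectation.*

*Proof.* All variables of the polynomial lie in $[-1,1]$, so $\xi=R/\beta\in[-1,1]$. Select each monomial with probability equal to its absolute coefficient divided by $\beta$. With the remaining probability, use a fair coin. If the monomial has $j$ factors $x^\top Py$, request one ideal coin for each. Multiply these by a coin whose mean is the product of the known factors, the sign of the coefficient, and $\kappa^{j-C-1}$. The result has mean $\xi/\kappa^{C+1}$. Thus it equals $+1$ with probability $p=\frac12+\eta\xi$, where $\eta=1/(2\kappa^{C+1})<\frac14$.

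We now use Huber's linear factory [9, Theorem 1]. Given $a>1$, $\epsilon>0$ and i.i.d. Bernoulli$(p)$ bits with $ap\le1-\epsilon$, it produces a Bernoulli$(ap)$ bit from at most $9.5a/\epsilon$ bits in expectation. A first application gives bits with parameter $p'=p/(\frac12+2\eta)$, which is bounded away from 1. A second application, to their complements, gives a bit with parameter
$$(1-p')\,\frac{1/2+2\eta}{4\eta}=\frac12-\frac\xi4\le\frac34 .$$
Return $-1$ if this bit is 1, and $+1$ otherwise. The mean is $\xi/2$, and all multipliers and slacks depend only on $C$. ∎

*Proof of Theorem 2.2 (Safe).* For each $k$, consider a truncated run. In it, a call is answered by an ideal coin if its depth exceeds $k$ or its first stage asks for more than $k$ samples. After the first such replacement, continue the source and the probes in any valid way.

We claim that every call in the truncated run returns almost surely and has mean $u^\top Pv/\kappa$, given the history at its start. Use downward induction on the depth. The claim is trivial beyond depth $k$.

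For the inductive step, recall that the law of a coin is determined by its mean. So the recursive answers received by $\mathrm{Correct}$ have the same joint law as ideal coins. Given the history at the end of the probe, the returned coin therefore has mean
$$\frac{u^\top UU^\top v}{\kappa}+\frac{\delta}{2b}\cdot\frac{R(u,v,U,\Delta/\delta)}{2\beta}=\frac{u^\top UU^\top v+R(u,v,U,\Delta)}{\kappa}.$$
The right side is also correct when $\delta=0$. By (1) and Lemma 2.3, its expectation at the end of the first stage is $u^\top Pv/\kappa$. If the first stage is cut off, the replacement has this mean too. This proves the claim, so the client's view in the truncated run has the ideal law.

Couple the real and truncated runs until the first replacement. If the real client receives $r$ answers, it has used finitely many calls and samples. Then, for all large $k$, no replacement has occurred. Letting $k\to\infty$ gives the inequality. ∎

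$\mathrm{Correct}$ is itself a client. Applying safety to the event that it makes another request, and summing over $r$, we obtain for every call in the real run
$$\mathbb E[\text{number of children}\mid\text{history at the end of its probe}]\le\frac{N\delta}{2b}.\tag{2}$$
It remains to design probes that make $\delta$ small.

### 2.2 Termination

We use a standard perturbation bound. Let $Z$ have column space $L$, and let $\hat P$ project onto the top $C$ left singular vectors of a matrix $\hat Z$. Then
$$\|Q\hat P\|=\|(I-\hat P)P\|=\frac{\|P-\hat P\|}{\sqrt2}\le\frac{2\|\hat Z-Z\|}{\sigma_C(Z)}.\tag{3}$$
Indeed, the first three quantities all have square $C-\operatorname{tr}(P\hat P)$. Optimality of the truncated singular value decomposition gives $\|(I-\hat P)\hat Z\|\le\|\hat Z-Z\|$. Hence $\sigma_C(Z)\|(I-\hat P)P\|\le\|(I-\hat P)Z\|\le2\|\hat Z-Z\|$.

> **Algorithm 2: Steering probe with parameter $k$**
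>
> Read consecutive blocks $0,\ldots,k$ of prescribed sizes, each at least $64Ck^3$. Write $\bar X_j$ for the sample mean of block $j$, and let $\eta=k^{-1/2}$.
>
> 1. Let $U$ hold the top $C$ left singular vectors of $\bar X_0$. Set $\Delta=U$.
> 2. For $j=1,\ldots,k$: during block $j$, choose matrices $W_i$ in the unit ball by online gradient ascent for the rewards $W\mapsto\langle\Delta,X_iW\rangle$. Let $\bar Y_j$ be the block average of $X_iW_i$, and replace $\Delta$ by $\Delta-\eta\bar Y_j$.

Let $\bar M_j$ be the block average of the $M_i$, and define the noise of the probe by
$$\nu=\sum_{j=0}^k\|\bar X_j-\bar M_j\|+\sum_{j=1}^k\|Q\bar Y_j\|.$$
Each term is the norm of an average of martingale differences with second moments at most 1. So a term from a block of size $m$ has expectation at most $m^{-1/2}$, given the past. In particular, $\mathbb E\nu\le k^{-1/2}$.

**Lemma 2.5.** *Algorithm 2 is a probe. If $\sigma_C(\bar M_j)\ge\gamma>0$ for all its blocks, then $\delta^2=O\big((k^{-1/2}+\nu)/\gamma\big)$.*

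*Proof.* Projected online gradient ascent on the unit ball, started at 0, has regret at most $g\sqrt m$ over $m$ rounds when gradients have norm at most $g$ and the step is $1/(g\sqrt m)$ [22]. Thus $\langle\Delta,\bar Y_j\rangle\ge\|\bar X_j^\top\Delta\|-\|\Delta\|/\sqrt m$. Also $\|\bar Y_j\|\le1$ and $2b/\sqrt m\le\eta$. As long as $\|\Delta\|\le b$, the updated matrix $\Delta'$ satisfies
$$\|\Delta'\|^2\le\|\Delta\|^2-2\eta\|\bar X_j^\top\Delta\|+2\eta^2 .$$
By induction, $\|\Delta\|^2\le C+2\le b^2$ throughout, so this is a probe.

Now assume the singular value bound, which forces $\gamma\le1$. By (3), $\|QU\|\le2\nu/\gamma$, so $\|Q\Delta\|\le3\nu/\gamma$ throughout. Since $\bar M_j$ has column space $L$,
$$\|\bar X_j^\top\Delta\|\ge\gamma\|P\Delta\|-b\nu\ge\frac\gamma b\|\Delta\|^2-(b+3)\nu .$$
With $\theta=2\eta\gamma/b$, we get $\|\Delta'\|^2\le(1-\theta)\|\Delta\|^2+2\eta\big((b+3)\nu+\eta\big)$. Since $(1-\theta)^k\le1/(k\theta)$, after $k$ steps
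$$\delta^2\le\frac{Cb\eta}{2\gamma}+\frac b\gamma\big((b+3)\nu+\eta\big).\qquad∎$$

We now define the three kinds of probes. Their counters restart at each top-level call.

- **Patient.** The $k$-th probe is a steering probe with parameter $k$. The $j$-th block, counted across all probes, has size $64C\cdot2^{j^2}$.
- **Steady.** A call of depth $g$ uses a steering probe with $k=16^g$ and blocks of size $64Ck^3$.
- **Fast.** Let $K\ge2$ be a large constant and $\lambda_j=\log(j+3)$. For $j=0,1,\ldots$, read a fresh block of size $m=2^jm_0$, until its mean $\bar X$ satisfies $\hat\sigma:=\sigma_C(\bar X)\ge K^2\sqrt{\lambda_j/m}$. Let $U$ hold the top $C$ left singular vectors of $\bar X$. Take $W$ with $\bar XW=U$ and operator norm $1/\hat\sigma$. Sum $X_iW/m$ over $m$ new samples, stopping early if the norm of the sum exceeds $2\sqrt C$. Let $\Delta$ be $U$ minus this sum.

In the fast probe each term has norm at most 1, so $\|\Delta\|\le3\sqrt C+1\le b$.

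*Proof of Theorem 2.2 (Live).* Consider the event that a top-level call generates infinitely many calls. The noise of the $k$-th probe has expectation at most $(2k+1)2^{-k^2/2}$. This is summable, so the noise tends to zero almost surely. Each block is a $1-o(1)$ fraction of all samples read so far, so $\sigma_C(\bar M_j)$ is eventually bounded away from zero. By Lemma 2.5, $\delta\to0$.

Say that a call is *good* if $\delta\le b/N$. On our event, only finitely many calls are not good. By (2), every call has finitely many children almost surely, and a good call has at most $1/2$ in conditional expectation. Hence the descendants of any given call that are reached through good calls only form a tree of expected size at most 2. The whole recursion is covered by such trees, rooted at the top-level call and at the children of calls that are not good. There are finitely many of these trees, so our event has probability zero. ∎

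*Proof of Theorem 2.2 (Efficient).* A steady probe at depth $g$ reads $O(2^{16g})$ samples. Convexity gives $\sigma_C(\bar M_j)\ge\gamma$, so Lemma 2.5 gives $\mathbb E\delta=O(2^{-g}\gamma^{-1/2})$. By (2), the expected number of children is always at most $N$, and it is at most $2^{-17}$ beyond a depth $g_0=O(\log(2/\gamma))$. The expected total cost is $O((2^{16}N)^{g_0})=(2/\gamma)^{O(1)}$.

For fast probes, let $M$ be the common mean. A block satisfies $\mathbb E\|\bar X-M\|^2\le1/m$, and the bounded differences inequality gives
$$\Pr\big[\|\bar X-M\|>K\sqrt{\lambda_j/m}\big]\le(j+3)^{-(K-1)^2/2}.$$
The sum of these bounds over $j$ tends to zero as $K\to\infty$. Outside these events, the accepted block gives $\|MW-U\|\le1/K$.

In the second stage, $\sum_{i\le m}(X_i-M)W/m$ has second moment at most $1/(\hat\sigma^2m)\le K^{-4}$. By Doob's inequality, all its partial sums have norm at most $1/K$, except with probability $K^{-2}$. When both bounds hold, there is no early stop and $\delta\le2/K$. So for a large constant $K$ we have $\mathbb E\delta\le b/N$. By (2), the expected number of calls is at most 2.

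Finally, let $j^*$ be the first level with $2K^2\sqrt{\lambda_j/m}\le\gamma$. This inequality persists at later levels. By Chebyshev's inequality, each level $j\ge j^*$ is rejected with probability at most $K^{-4}\le1/16$. Thus a probe reads $O(2^{j^*}m_0)$ samples in expectation. If $j^*>0$, minimality gives $2^{j^*}m_0\le8K^4\gamma^{-2}\log(j^*+2)$. It follows that $j^*=O(\log(2+1/(\gamma^2m_0)))$, and hence that $2^{j^*}m_0=O(T(\gamma,m_0))$. ∎

## 3 Finite Crowd & Exact Invariance

This section determines which aggregation rules can be made independent of people's strategies.

**Setting.** There are $n>C$ tasks. Task $t$ has a state $a_t$, which is a distribution over $C$ signals. The states are the rows of an unknown matrix $A$. We assume $A\in\mathcal A$, the set of row-stochastic $n\times C$ matrices of rank $C$. Let $P_A$ be the projection onto the column space of $A$. Agents send messages in $[D]$, where $D\ge C$. The usual case is $D=C$.

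**Model.** In round $i$, the aggregator announces a distribution over tasks. Agent $i$ then chooses a row-stochastic strategy $S_i\in\mathbb R^{C\times D}$, which may depend on $A$ and on the entire history. A task $t$ is drawn. The agent receives a fresh signal $c\sim a_t$ and sends $r\sim S_i(c,\cdot)$. The aggregator sees $(t,r)$, and either continues or outputs an element of a finite set $\mathcal O$. As in [13], an agent's report depends on her task only through her signal.

A crowd is *informative* if
$$\liminf_{m\to\infty}\ \sigma_C\Big(\frac1m\sum_{i\le m}S_i\Big)>0$$
almost surely on the event that infinitely many agents are asked. This weakens the assumption in [13] that the average converges to an invertible matrix. A crowd is *stationary* if all $S_i$ equal a fixed $S$. This covers agents drawn independently from a population whose average strategy is $S$.

**Definition 3.1.** A *rule* $F$ assigns a distribution $F(A)$ on $\mathcal O$ to each $A\in\mathcal A$. An aggregator *implements* $F$ if, for every $A$ and every informative crowd, it stops almost surely and its output has law $F(A)$. It is *safe* for $F$ if $\Pr[\text{output }o]\le F_o(A)$ for every $A$, every $o$ and every crowd whatsoever.

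Two matrices in $\mathcal A$ differ by an invertible affine transformation of their rows exactly when they have the same column space. We therefore call $F$ *affine-invariant* if $F(A)$ depends only on $P_A$.

**Theorem 3.2.** *The following are equivalent.*

1. *Some safe aggregator implements $F$.*
2. *Some aggregator has output law $F(A)$ for every $A\in\mathcal A$ and every stationary crowd whose strategy has rank $C$.*
3. *$F$ is affine-invariant and continuous, and each $F_o$ is either positive everywhere or identically zero.*

*If an aggregator as in 2 asks a bounded number of agents, then $F$ is constant.*

Thus adaptive agents, each with her own strategy, rule out nothing beyond what one shared unknown strategy already rules out. Safety also has an immediate consequence for agents who care about the result.

**Corollary 3.3.** *Let $D=C$. Suppose each agent's utility is a nonnegative function of the output and of $A$, and is zero if there is no output. Under a safe aggregator that implements $F$, no strategy profile gives any agent a higher expected utility than the all-honest profile.*

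*Proof of Theorem 3.2.* Let $\mathcal P$ be the compact set of rank-$C$ orthogonal projections that fix the all-ones vector $\mathbf 1$. Every $P_A$ belongs to $\mathcal P$. Conversely, let $P\in\mathcal P$ have range spanned by $\mathbf 1,v_2,\ldots,v_C$. Take columns $\mathbf 1/C+\eta v_c$ for $c\ge2$, and choose the first column to make the rows sum to one. For small $\eta>0$, this gives $A\in\mathcal A$ with positive entries and $P_A=P$. For $P'\in\mathcal P$ near $P$, the matrix $P'A$ lies in $\mathcal A$ and has projection $P'$. So a continuous affine-invariant rule is a continuous function on $\mathcal P$.

*3 implies 1.* Assign tasks uniformly, and record the answer $(t,r)$ as $X_i=e_te_r^\top$. Then $M_i=AS_i/n$, so this is a source for the column space of $A$. An informative crowd satisfies the liveness condition of Theorem 2.2. It therefore suffices to give a client that stops almost surely and has output law $F(P)$ with ideal coins. Safety and liveness then show that it stops in the real run, and the inequalities $\Pr[\text{output }o]\le F_o(P)$ become equalities because both sides sum to one.

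We follow the construction of Keane and O'Brien [11]. Discard the outcomes of probability zero. Using $\rho$ ideal coins for each pair $(e_t,e_{t'})$, estimate $P$ and round the estimate to a nearest point $\hat P_\rho\in\mathcal P$. As $\rho\to\infty$, $\hat P_\rho$ converges to $P$ in probability, uniformly on $\mathcal P$.

Set $F^{(1)}=F$. Given a positive continuous rule $F^{(j)}$, compactness lets us choose $\rho_j$ such that
$$G^{(j)}(P):=\mathbb E\,F^{(j)}(\hat P_{\rho_j})<2F^{(j)}(P)$$
in every coordinate and for every $P$. The function $G^{(j)}$ is polynomial in $P$. So $F^{(j+1)}=2F^{(j)}-G^{(j)}$ is again a positive continuous rule, and $F=\sum_{j\ge1}2^{-j}G^{(j)}$. The client draws $j$ with probability $2^{-j}$ and samples from $F^{(j)}(\hat P_{\rho_j})$.

*1 implies 2.* Such stationary crowds are informative.

*2 implies 3.* Under a stationary strategy $S$, the probability of output $o$ is a sum over finite transcripts,
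$$\sum_{\omega=((t_1,r_1),\ldots,(t_m,r_m))}w_o(\omega)\prod_{i\le m}(AS)_{t_ir_i},\tag{4}$$
where $w_o\ge0$ depends only on the aggregator. Fix a strategy $S_0$ of rank $C$ with positive entries.

With $S=S_0$, formula (4) shows that each $F_o$ is lower semicontinuous. These functions sum to one, so each is continuous. All entries of $AS_0$ are positive, so whether $F_o(A)>0$ does not depend on $A$.

If $P_A=P_{A'}$, then $A'=AB$ with $B$ invertible and $B\mathbf 1=\mathbf 1$. Let $J$ be the $C\times C$ matrix with entries $1/C$, and let $J_\eta=(1-\eta)J+\eta I$. For small $\eta>0$, both $J_\eta$ and $BJ_\eta=(1-\eta)J+\eta B$ are invertible and row-stochastic. Since $A(BJ_\eta S_0)=A'(J_\eta S_0)$, formula (4) gives $F(A)=F(A')$.

Finally, if the number of agents is bounded, (4) is a finite sum. Take $S=J_\eta S_0$ and let $\eta\to0$. The sum stays equal to $F_o(A)$, while its limit does not depend on $A$. ∎

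## 4 Crowd Size & DMI-Clustering

Theorem 3.2 gives no bound on the number of agents. We now show that, for DMI-clustering, exact invariance costs only a constant factor.

A clustering is a matrix $\Gamma\in\{0,1\}^{n\times C}$ with one 1 in each row. DMI-clustering maximizes $|\det(\Gamma^\top A)|$ [13]. Writing $P_A=VV^\top$ with $V^\top V=I$, we use the proportional score
$$\operatorname{score}(\Gamma,P_A)=\frac{|\det(\Gamma^\top V)|}{(n/C)^{C/2}}\in[0,1].$$
It satisfies
$$|\operatorname{score}(\Gamma,P)-\operatorname{score}(\Gamma,\hat P)|\le\|P-\hat P\|.\tag{5}$$
To see this, use the Cauchy–Binet formula. The vector of maximal minors of $\Gamma$ has squared norm equal to the product of the cluster sizes, which is at most $(n/C)^C$. The minor vectors of $V$ and $\hat V$ are unit vectors. After a choice of sign, their squared distance is $2-2\prod_c\cos\theta_c\le2\sum_c\sin^2\theta_c=\|P-\hat P\|^2$, where the $\theta_c$ are the principal angles.

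The *coherence* of $A$ is $n\max_t(P_A)_{tt}$. It is at most $n/\sigma_C(A)^2$. So it stays bounded as $n$ grows when the states are drawn i.i.d. from a distribution whose support spans $\mathbb R^C$. A crowd has *strength* $\sigma>0$ if all its strategies lie in a fixed convex set on which $\sigma_C(AS)\ge\sigma\sqrt n$.

Fix $\mu\ge C$ and $\epsilon\in(0,1/2)$. Constants in the upper bounds below may depend on them.

> **Algorithm 3: Invariant DMI-clustering**
>
> 1. Draw a uniformly random ordering $\pi$ of the tasks. Set $\ell=\min\{n,\lceil8\mu\log(2C/\epsilon)\rceil\}$.
> 2. For each task $t$, form a list indexed by $0,\ldots,n$. Entry 0 is task $t$, with weight 1. Entry $j\ge1$ is task $\pi(j)$, with weight $j^{-2}$. Asking entry $j$ with probability proportional to its weight, and recording $e_je_r^\top$, defines a source. Let $P^t$ be its projection.
> 3. Estimate each of $P^t_{00},\ldots,P^t_{0\ell}$ from $\rho$ projection coins, where $\rho$ is a large constant.
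> 4. Form $\hat Z\in\mathbb R^{n\times\ell}$ by substituting the estimates into $Z_{tj}=P^t_{0j}/(1-P^t_{00})$. Clip numerators to $[-1,1]$ and denominators from below at $1/(1+2\mu\ell^4)$.
> 5. Let $\hat P$ project onto the top $C$ left singular vectors of $\hat Z$. Output a maximizer of $\operatorname{score}(\cdot,\hat P)$.

Let $F$ be the output law of this client with ideal coins.

**Theorem 4.1.** *With any probes, Algorithm 3 is safe for $F$, and with patient probes it implements $F$. It is also*

- ***Accurate.*** *If $A$ has coherence at most $\mu$, then with probability at least $1-\epsilon$, a clustering drawn from $F(A)$ has score within $\epsilon$ of the maximum.*
- ***Linear-size.*** *For such $A$ and any crowd of strength $\sigma$, steady probes use $O(n)\cdot(2/\sigma)^{O(1)}$ agents in expectation. If the crowd is stationary, fast probes use $O(n\,T(\sigma,m_0))$. In both cases the output law is exactly $F(A)$.*
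- ***Optimal.*** *Let $n$ be a large multiple of $C$ and $0<\sigma\le C^{-1/2}$. Consider the instances $A$ that are clusterings with equal cluster sizes, which have coherence $C$ and maximum score 1. There is a stationary crowd of strength $\sigma$ such that any aggregator that attains score $1/2$ with probability $1/2$ on all these instances uses $\Omega(n/\sigma^2)$ agents in expectation on one of them.*

Taking $m_0$ of order $\sigma^{-2}$ gives $O(n/\sigma^2)$ agents. Taking $m_0=1$ requires no knowledge of $\sigma$ and loses a $\log\log(1/\sigma)$ factor. A wrong guess affects only the cost. If the best clustering is unique up to relabeling and wins by more than $\epsilon$, it is recovered exactly with probability at least $1-\epsilon$.

*Proof.* Let $\Phi=\sqrt nV$, with rows $\phi_t$, and write $A=\Phi B$. Let $G$ have rows $g_j=j^{-2}\phi_{\pi(j)}$, and put $H=G^\top G$. The source for task $t$ has means
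$$M_i=\frac1w\begin{bmatrix}\phi_t\\G\end{bmatrix}BS_i,\qquad w=1+\sum_{j\le n}j^{-2}<3.$$
Every task has positive weight, so the stacked matrix has rank $C$ for every $A\in\mathcal A$. Its column space is the subspace of this source, with projection $P^t$. Safety and implementation follow from Theorem 2.2.

Now assume coherence at most $\mu$, so that $\|\phi_t\|^2\le\mu$. Let $\tau\le n$ be the least $j$ with $\sum_{i\le j}\phi_{\pi(i)}^\top\phi_{\pi(i)}\succeq I/2$. The matrices $\phi_t^\top\phi_t$ average to $I$ and have operator norm at most $\mu$. By the matrix Chernoff bound for sampling without replacement [21, Theorem 2.2], a sum of $j$ of them has least eigenvalue at most $j/2$ with probability at most $Ce^{-j/(8\mu)}$. Hence $\Pr[\tau>\ell]\le\epsilon/2$, and every fixed moment of $\tau$ is $O(1)$. Moreover,
$$\frac1{2\tau^4}I\preceq H\preceq2\mu I .$$

*Accurate.* Let $x_t=\phi_tH^{-1}\phi_t^\top$. The Sherman–Morrison formula gives
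$$1-P^t_{00}=\frac1{1+x_t},\qquad P^t_{0j}=\frac{\phi_tH^{-1}g_j^\top}{1+x_t}.$$
So $Z=\Phi H^{-1}G_\ell^\top$, where $G_\ell$ consists of the first $\ell$ rows of $G$.

Condition on an ordering with $\tau\le\ell$. Then $Z$ has the same column space as $A$, and $\sigma_C(Z)\ge\sqrt n/(2\sqrt2\,\mu\ell^2)$. Also $x_t\le2\mu\ell^4$, so the true numerators and denominators lie within the clipping ranges, where the ratio is Lipschitz. With ideal coins, we therefore have $\mathbb E\|\hat Z-Z\|^2=O(n/\rho)$. By (3) and Markov's inequality, a constant $\rho$ gives $\|\hat P-P_A\|\le\epsilon/2$, except with probability $\epsilon/2$. Applying (5) to the output and to the best clustering proves the claim.

*Linear-size.* On the crowd's convex set we have $\sigma_C(BS)\ge\sigma$. So, given $\pi$, each source satisfies the efficiency condition with $\gamma=\sigma/(5\tau^2)$. The client makes $n(\ell+1)\rho=O(n)$ requests. Apply Theorem 2.2, note that $T(\sigma/(5\tau^2),m_0)=O(\tau^5\,T(\sigma,m_0))$, and average over $\pi$. A safe aggregator that stops almost surely has output law exactly $F(A)$.

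*Optimal.* Use the strategy $J_\eta$ from Section 3 with $\eta=\sigma\sqrt C$. On each of the instances, $\sigma_C(AJ_\eta)=\sigma\sqrt n$, and the score is the absolute determinant of the column-stochastic matrix $(C/n)\Gamma^\top A$.

Fix $\Gamma$ and draw $A$ uniformly. By Hoeffding's inequality for sampling without replacement, the first two columns of this matrix are within $1/4$ in $\ell_1$, except with probability $e^{-\Omega(n)}$. When they are, subtracting one from the other and applying Hadamard's inequality bounds the score by $1/4$.

Now run the aggregator on uniformly random answers in $[C]$. By averaging, there is an instance $A$ for which it outputs a clustering of score at least $1/2$ with probability $e^{-\Omega(n)}$. On the actual answers for $A$, this probability is at least $1/2$. So the relative entropy of the actual run with respect to the uniform run is $\Omega(n)$. Each answer contributes at most $C\eta^2=C^2\sigma^2$, by comparison with the $\chi^2$-divergence. The chain rule gives the bound. ∎

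**Discussion.** The three kinds of probes give the same output law, so they can be combined. We may use fast probes until a budget is exceeded and patient probes afterwards, ending an unfinished first stage with an arbitrary $U$ and $\Delta=U$. The liveness proof is unaffected by the finitely many earlier calls. This single aggregator implements $F$ on all informative crowds. If the budget is a large multiple of the bound in Theorem 4.1, a stationary crowd rarely reaches it.

## 5 Dishonest Majority & Joint Strategies

By safety, the only harm that agents can do to the result is to prevent the aggregator from stopping. With one task per agent, half of the crowd can do so, as in Example 1.2. Each additional task halves the honest fraction that is needed to prevent this.

**Setting.** Besides her main task, each agent receives one uniformly random task from each of $s-1$ auxiliary pools. These pools have unknown state matrices $A^{(2)},\ldots,A^{(s)}$ of rank $C$. She sees her $s$ independent signals in a uniformly random order and maps them to $s$ reports by an arbitrary randomized function. As before, she chooses this function adaptively, before her tasks and their order are drawn.

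After we undo the ordering, her behavior is a row-stochastic matrix $\Sigma_i$ indexed by $[C]^s\times[C]^s$. It is *symmetric*, meaning unchanged when the coordinates of signals and reports are permuted together. The crowd is *$\alpha$-honest* if every diagonal entry of $\frac1m\sum_{i\le m}\Sigma_i$ has limit inferior at least $\alpha$. This holds whenever the honest agents have lower density at least $\alpha$, whatever the others do.

We regard the report vector together with the identities of the auxiliary tasks as the agent's message. This places us in the model of Section 3, with a larger $D$.

**Theorem 5.1.** *The honest fraction has a sharp threshold.*

- ***Above $2^{-s}$.*** *If $\alpha>2^{-s}$, every $\alpha$-honest crowd is informative. So all rules in Theorem 3.2 are implemented exactly. If every $\Sigma_i$ has diagonal entries at least $\alpha$, the crowd has strength $\gamma\,\sigma_C(A)/\sqrt n$, where $\gamma>0$ depends only on $\alpha$, $s$ and the auxiliary pools.*
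- ***At or below $2^{-s}$.*** *Let $\alpha\le2^{-s}$. Suppose that, for each $A\in\mathcal A$, an aggregator stops almost surely with the same output law for all $\alpha$-honest crowds. Then this law does not depend on $A$.*

In particular, Theorem 4.1 applies when each agent is honest with probability $\alpha>2^{-s}$ and is otherwise controlled by an adaptive adversary.

*Proof.* Let pool $j$ have $n_j$ tasks. A joint strategy $\Sigma$ induces the strategy
$$S_\Sigma\big(c,(t_2,\ldots,t_s,r)\big)=\sum_{x\in[C]^s:\,x_1=c}\Sigma(x,r)\prod_{j=2}^s\frac{A^{(j)}(t_j,x_j)}{n_j},$$
which is linear in $\Sigma$. Fix $\alpha'$ with $2^{-s}<\alpha'<\alpha$. We claim that $S_\Sigma$ has rank $C$ whenever $\Sigma$ is symmetric and row-stochastic, with diagonal entries at least $\alpha'$.

Suppose $w^\top S_\Sigma=0$ with $w\ne0$. Since $A^{(2)}\otimes\cdots\otimes A^{(s)}$ is injective,
$$\sum_{x_1}w(x_1)\,\Sigma(x,r)=0\qquad\text{for all }x_2,\ldots,x_s,r.$$
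By symmetry, the same holds in every coordinate. Summing over $r$ shows that the entries of $w$ sum to zero. After scaling, $w=p-q$ for distributions $p,q$ with disjoint supports.

Consider the $2^s$ product distributions on signals whose factors are $p$ or $q$. Switching one factor does not change the law of the report, so all of them induce the same law. That law gives mass at least $\alpha'$ to the support of each product distribution. These supports are disjoint, so $2^s\alpha'\le1$, a contradiction.

The matrices $\Sigma$ in the claim form a compact convex set, so $\sigma_C(S_\Sigma)\ge\gamma>0$ on it. The average strategy of an $\alpha$-honest crowd eventually lies in this set. Together with $\sigma_C(AS_\Sigma)\ge\sigma_C(A)\,\sigma_C(S_\Sigma)$, this proves the first part.

For the second part, fix two signals. Let $S$ replace either of them by a uniform choice between the two, and leave other signals unchanged. The diagonal entries of $S^{\otimes s}$ are at least $2^{-s}\ge\alpha$. So $S^{\otimes s}$ is the behavior of an agent who is honest with probability $\alpha$ and otherwise plays $(S^{\otimes s}-\alpha I)/(1-\alpha)$. This crowd cannot distinguish matrices that differ only in how each row divides its mass between the two signals. Such matrices must have the same output law.

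If $A\in\mathcal A$ has positive entries and $A'$ is close to it, we can pass from $A$ to $A'$ within $\mathcal A$ by such moves. We replace columns $2,\ldots,C$ one at a time and compensate in column 1. So the output law is locally constant on the positive matrices in $\mathcal A$. This set is connected, since it is a relatively open convex set with an algebraic set of codimension $n-C+1\ge2$ removed. The law is continuous by the argument following (4), so it is constant on all of $\mathcal A$. ∎

## 6 Conclusion and Discussion

We have shown that strategy-invariant aggregation does not require an infinite crowd. With sequential stopping, every continuous affine-invariant rule of fixed support can be implemented exactly against adaptive agents. For DMI-clustering on stationary crowds, this needs only the number of answers that accuracy already requires, up to a constant factor.

Two assumptions are essential. Reports must depend on tasks only through signals, so agents who recognize a particular task and promote it are outside the model. The rank of $A$ must also be known, since a crowd that merges signals looks like an honest crowd on an instance of lower rank. As in [13], attaching names to the clusters needs side information.

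Our constants grow rapidly with $C$, and we have not tried to make them practical. For adaptive crowds our bound is polynomial in $1/\sigma$, and we do not know whether the exponent 2 is attainable. Finally, Theorem 2.2 uses nothing specific to elicitation. It may be useful in other problems where observations are bounded and every nuisance parameter acts within an unknown subspace.
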